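# When Does λ-Policy Iteration Overtake Policy Iteration in Discrete-Time Linear Quadratic Regulation?

Claude

*Autonomous unpublished manuscript*

***Abstract*— A single update of λ-policy iteration (λ-PI) lies between the updates of value iteration (VI) and policy iteration (PI), and it improves as λ grows. This article asks how much of that ordering survives over a complete run. We consider stabilizable and detectable discrete-time linear quadratic regulation (LQR) problems, with all runs started from a common matrix that satisfies the Riccati inequality. For $\lambda<\mu\le1$, the run with parameter $\mu$ stays ahead on every problem if and only if $\mu\ge\lambda/(1-\lambda)$. In particular, λ-PI can overtake PI exactly when $1/2<\lambda<1$. We also determine the largest possible lead up to an absolute constant. On every problem and at every tolerance, PI needs at most $\lceil\pi/\sqrt{1-\lambda}\,\rceil$ times as many iterations as λ-PI. On suitable problems, whose dimension grows as $\lambda\to1$, and at suitable tolerances, it needs at least $1/(5\sqrt{1-\lambda})$ times as many. A five-state example illustrates the threshold.**

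***Index Terms*— Algebraic Riccati equation (ARE), comparison theorem, iteration complexity, λ-policy iteration, optimal control.**

## I. Introduction

VALUE iteration (VI) and policy iteration (PI) are the two basic algorithms of dynamic programming. For linear quadratic regulation (LQR), VI is the Riccati recursion, and PI is Newton's method for the algebraic Riccati equation (ARE) [1], [2]. Bertsekas and Ioffe [3] joined the two by a family called λ-policy iteration (λ-PI), in which $\lambda=0$ gives VI and $\lambda=1$ gives PI. For discounted Markov decision processes, convergence rates and error bounds are given in [3]–[5]. Yang, Kiumarsi, Modares, and Xu [6] developed λ-PI for the LQR problem. Their Theorems 3 and 4 show that one update from a common matrix improves as λ grows. From this and from simulations, they describe the speed of λ-PI as intermediate between VI and PI.

After one update, however, two runs no longer share a matrix. They select different gains, and the one-step comparison cannot be repeated. It is known that PI stays ahead of VI throughout a run [7, Th. 4], because the VI map is monotone. For modified PI on Markov decision processes, an example of van der Wal and van Nunen, discussed in [8, Sec. 6.5], shows that deeper evaluation need not give better iterates. Other work on LQR, such as [9] and [10], concerns initialization, rates, and robustness of the individual algorithms. To our knowledge, it has not been asked when an LQR run with a smaller λ can overtake one with a larger λ, or by how much.

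This article answers both questions under the Riccati inequality that [6] imposes on the initial matrix. Its contributions are the following.

1) *An exact threshold.* For $\lambda<\mu$, complete runs are ordered on every problem if and only if $\mu\ge\lambda/(1-\lambda)$ (Theorems 1 and 3). For every $\lambda\in(1/2,1)$, there is a five-state problem on which λ-PI is ahead of PI at the second iteration.
2) *A square-root law.* Over all problems, dimensions, and tolerances, the largest ratio of PI iterations to λ-PI iterations has order $(1-\lambda)^{-1/2}$ (Theorems 2 and 4). Thus, incomplete evaluation can reduce the number of iterations by an arbitrarily large factor.

Both results depend on the linear quadratic structure. In deterministic shortest path problems, with the error measured at the starting node, there is no positive threshold, and the ratio can approach $(1-\lambda)^{-1}$ (Remark 2).

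Our upper bounds compare a greedy update with the λ-update of every stabilizing gain. The best λ-update over all policies was studied for Markov decision processes by Efroni *et al.* [11], as the κ-optimal Bellman operator. Our lower bound uses the classical device of turning a vector with little loss by projecting it onto slowly rotating lines, familiar from the quantum Zeno effect [12].

Section II formulates the problem. Section III proves the comparison theorems, and Section IV proves that they are sharp. Section V gives a numerical example, and Section VI concludes.

*Notations:* The symbol $\preceq$ denotes the semidefinite order, $\|\cdot\|$ the spectral norm, and $|\cdot|$ the Euclidean norm. For $M\succeq0$, we write $|x|_M^2=x^{\mathrm T}Mx$. A gain $K$ is stabilizing if $A_K=A+BK$ has spectral radius less than one.

## II. Problem Formulation

Consider the system and stage cost

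$$x_{t+1}=Ax_t+Bu_t,\qquad r(x,u)=|x|_Q^2+|u|_R^2 \tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $Q\succeq0$, and $R\succ0$.

*Assumption 1:* $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. □

### A. Bellman and Riccati Operators

For $P\succeq0$, the Bellman operator, the greedy gain, and the Riccati operator are

$$\begin{aligned}
\mathcal B_K(P)&=Q+K^{\mathrm T}RK+A_K^{\mathrm T}PA_K\\
K(P)&=-(R+B^{\mathrm T}PB)^{-1}B^{\mathrm T}PA\\
\mathcal R(P)&=\mathcal B_{K(P)}(P).
\end{aligned}$$

Under Assumption 1, the ARE $P=\mathcal R(P)$ has a unique positive semidefinite solution $P^*$. It is the optimal cost matrix, and $K(P^*)$ is stabilizing [2]. With $G=R+B^{\mathrm T}PB$ and $D=P-\mathcal R(P)$, completing the square gives

$$r(x,u)+|Ax+Bu|_P^2-|x|_P^2=|u-K(P)x|_G^2-x^{\mathrm T}Dx. \tag{2}$$

Initial matrices are taken from

$$\mathcal S=\{P\succeq0:\ \mathcal R(P)\preceq P\}.$$

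This inequality is condition (12) of [6]. The set $\mathcal S$ contains the cost matrix of every stabilizing gain.

### B. λ-PI Algorithm

For stabilizing $K$ and $\lambda\in[0,1]$, the weighted Bellman operator $\mathcal B_K^\lambda(P)$ is the unique solution $M$ of

$$M=(1-\lambda)\mathcal B_K(P)+\lambda\mathcal B_K(M) \tag{3}$$

(see [6, Lemma 6]). Solving (3) for $M$ and for $P-M$ gives

$$\mathcal B_K^\lambda(P)=\sum_{t\ge0}\lambda^t(A_K^t)^{\mathrm T}\big[Q+K^{\mathrm T}RK+(1-\lambda)A_K^{\mathrm T}PA_K\big]A_K^t \tag{4}$$

$$P-\mathcal B_K^\lambda(P)=\sum_{t\ge0}\lambda^t(A_K^t)^{\mathrm T}\big[P-\mathcal B_K(P)\big]A_K^t. \tag{5}$$

By (4), $\mathcal B_K^\lambda$ is monotone for fixed $K$. The λ-PI algorithm is

$$P_{i+1}^\lambda=\mathcal T_\lambda(P_i^\lambda),\qquad \mathcal T_\lambda(P)=\mathcal B_{K(P)}^\lambda(P),\qquad P_0^\lambda=P_0 .$$

Thus, $P_i^0$ is the VI iterate and $P_i^1$ is the PI iterate. The next lemma is essentially [6, Ths. 2–4].

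*Lemma 1 (One-Step Comparison):* Let $P\in\mathcal S$ and $0\le\lambda\le\mu\le1$. Then $K(P)$ is stabilizing, $\mathcal T_\lambda(P)\in\mathcal S$, and

$$P^*\preceq\mathcal T_\mu(P)\preceq\mathcal T_\lambda(P)\preceq\mathcal R(P)\preceq P. \tag{6}$$

If $P_0\in\mathcal S$, then $P_i^\lambda\preceq P_i^0$ for all $i$, and $P_i^\lambda$ decreases to $P^*$.

*Proof:* A short proof is included in the Appendix. ■

### C. Comparison of Complete Runs

*Definition 1:* An *instance* is a tuple $(A,B,Q,R,P_0)$, of any dimensions, that satisfies Assumption 1 and $P_0\in\mathcal S$. It is *regular* if $Q\succ0$, $P_0\succ0$, and $(A,B)$ is controllable. □

*Definition 2:* For an instance and a tolerance $0<\varepsilon<\|P_0-P^*\|$, let $N_\lambda(\varepsilon)$ be the first $i$ with $\|P_i^\lambda-P^*\|\le\varepsilon$. The *maximal speedup* of λ-PI over PI is

$$\Sigma(\lambda)=\sup\frac{N_1(\varepsilon)}{N_\lambda(\varepsilon)}$$

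where the supremum is over all instances and tolerances. □

## III. Comparison Theorems

### A. Greedy Gain Versus an Arbitrary Gain

The gain selected by another run may be better than the greedy gain. The following lemma limits its advantage.

*Lemma 2 (Two-Trajectory Inequality):* Let $P\in\mathcal S$, $D=P-\mathcal R(P)$, and $\lambda\in(0,1)$, and let $K$ be stabilizing. For $x\in\mathbb R^n$, put $x_t=A_K^tx$ and $z_t=A_{K(P)}^tx$. Define $X,Z\ge0$ by

$$X^2=\sum_{t\ge1}\lambda^{t-1}|x_t|_D^2,\qquad Z^2=\sum_{t\ge1}\lambda^{t-1}|z_t|_D^2 .$$

Then

$$x^{\mathrm T}\big[P-\mathcal B_K^\lambda(P)\big]x\le|x|_D^2+\lambda X^2-(X-Z)^2. \tag{7}$$

*Proof:* Let $v_t=(K-K(P))x_t$. By (2) and (5), the left side of (7) equals

$$|x|_D^2+\lambda X^2-\sum_{t\ge0}\lambda^t|v_t|_G^2. \tag{8}$$

The difference $y_t=x_t-z_t$ is a trajectory of (1) with $y_0=0$ and input $K(P)y_t+v_t$. Sum (2) along this trajectory for $0\le t<T$. Since $r\ge0$ and $0\preceq D\preceq P$,

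$$\sum_{t=0}^{T-1}|v_t|_G^2\ge\sum_{t=0}^{T-1}|y_t|_D^2+|y_T|_P^2\ge\sum_{t=1}^{T}|y_t|_D^2 .$$

Multiply by $(1-\lambda)\lambda^{T-1}$ and sum over $T\ge1$. The triangle inequality then gives

$$\sum_{t\ge0}\lambda^t|v_t|_G^2\ge\sum_{t\ge1}\lambda^{t-1}|x_t-z_t|_D^2\ge(X-Z)^2 .$$

Substitution into (8) proves (7). ■

### B. Preservation of the Order

*Theorem 1 (Ordered Runs):* Let $0\le\lambda<\mu\le1$ with $\mu\ge\lambda/(1-\lambda)$. Then $P_i^\mu\preceq P_i^\lambda$ for every instance and every $i$.

*Proof:* Lemma 1 covers $\lambda=0$, so let $\lambda>0$. The maximum of $\lambda X^2-(X-Z)^2$ over $X$ is $\lambda Z^2/(1-\lambda)$. Also, $\lambda^t/(1-\lambda)\le\mu^t$ for $t\ge1$. Hence, by (7) and (5),

$$x^{\mathrm T}\big[P-\mathcal B_K^\lambda(P)\big]x\le\sum_{t\ge0}\mu^t|z_t|_D^2=x^{\mathrm T}\big[P-\mathcal T_\mu(P)\big]x .$$

That is,

$$\mathcal T_\mu(P)\preceq\mathcal B_K^\lambda(P) \tag{9}$$

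for every $P\in\mathcal S$ and every stabilizing $K$. Suppose that $P_i^\mu\preceq P_i^\lambda$, and take $K=K(P_i^\lambda)$. Then

$$P_{i+1}^\mu\preceq\mathcal B_K^\lambda(P_i^\mu)\preceq\mathcal B_K^\lambda(P_i^\lambda)=P_{i+1}^\lambda$$

and the claim follows by induction. ■

### C. Square-Root Bound

When the condition of Theorem 1 fails, (9) can be restored by taking several greedy steps.

*Theorem 2 (Bounded Lead):* Let $\lambda\in(0,1)$, $\mu\in[\lambda,1]$, and $\ell=\lceil\pi/\sqrt{1-\lambda}\,\rceil$. For every $P\in\mathcal S$ and every stabilizing $K$, the $\ell$-fold composition of $\mathcal T_\mu$ satisfies

$$\mathcal T_\mu^{\,\ell}(P)\preceq\mathcal B_K^\lambda(P). \tag{10}$$

Consequently, $P_{\ell i}^\mu\preceq P_i^\lambda$ for every instance and every $i$.

*Proof:* Put $M_i=\mathcal T_\mu^{\,i}(P)$. Fix $x\in\mathbb R^n$, and define

$$\alpha_i=x^{\mathrm T}\big[M_i-\mathcal B_K^\lambda(P)\big]x,\qquad \beta_i=x^{\mathrm T}\big[\mathcal B_K^\lambda(P)-\mathcal B_K^\lambda(M_i)\big]x .$$

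The sequence $\alpha_i$ is nonincreasing, and $\beta_i$ is nondecreasing with $\beta_0=0$. Suppose that $\alpha_\ell>0$. Then the angles

$$\theta_i=\arctan\sqrt{\beta_i/\alpha_i},\qquad 0\le i\le\ell$$

belong to $[0,\pi/2)$. We show that each step increases the angle by at least $\frac12\sqrt{1-\lambda}$.

Fix $i<\ell$. Let $D$, $X$, and $Z$ be as in Lemma 2 for the matrix $M_i$, and put $\tilde\alpha=\alpha_i-|x|_D^2$. From (5) and $\mu\ge\lambda$,

$$0<\alpha_{i+1}=\tilde\alpha-\sum_{t\ge1}\mu^t|z_t|_D^2\le\tilde\alpha-\lambda Z^2 .$$

From (4) and $M_i-M_{i+1}\succeq D$,

$$\beta_{i+1}-\beta_i=(1-\lambda)\sum_{t\ge1}\lambda^{t-1}|x_t|_{M_i-M_{i+1}}^2\ge(1-\lambda)X^2 .$$

Therefore, the planar vectors

$$a=\big(\sqrt{\tilde\alpha},\ \sqrt{\beta_i}\big),\qquad b=\big(\sqrt{\tilde\alpha-\lambda Z^2},\ \sqrt{\beta_i+(1-\lambda)X^2}\big)$$

have polar angles satisfying $\theta_i\le\arg a\le\arg b\le\theta_{i+1}$.

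The left side of (7) is $\alpha_i+\beta_i$, so

$$0<|a|^2\le2XZ-Z^2-(1-\lambda)X^2 .$$

This implies $XZ>0$ and

$$|a|^2\le2\big(1-\sqrt{1-\lambda}\big)XZ\le2\lambda XZ,\qquad |b|^2\le|a|^2+(1-\lambda)X^2\le2XZ .$$

By the Cauchy–Schwarz inequality,

$$a_1b_2=\sqrt{b_1^2+\lambda Z^2}\,\sqrt{a_2^2+(1-\lambda)X^2}\ge a_2b_1+\sqrt{\lambda(1-\lambda)}\,XZ .$$

Combining these bounds yields

$$\theta_{i+1}-\theta_i\ge\sin(\arg b-\arg a)=\frac{a_1b_2-a_2b_1}{|a|\,|b|}\ge\frac{\sqrt{1-\lambda}}{2}.$$

Thus, $\theta_\ell\ge\pi/2$, a contradiction. Hence $\alpha_\ell\le0$ for every $x$, which is (10).

Finally, if $P_{\ell i}^\mu\preceq P_i^\lambda$, then (10) with $K=K(P_i^\lambda)$ gives

$$P_{\ell(i+1)}^\mu\preceq\mathcal B_K^\lambda(P_{\ell i}^\mu)\preceq P_{i+1}^\lambda$$

and the last claim follows by induction. ■

*Remark 1:* The gain in (9) and (10) is any stabilizing gain. Both theorems therefore remain valid if the λ-run chooses its stabilizing gains in any manner, even if it is given $K(P^*)$ from the start. □

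## IV. Sharpness of the Comparison Theorems

### A. Timers and Delay Lines

Our examples have $Q=0$, diagonal $R$, and block-diagonal $P_0$. The state is divided into blocks, and each input belongs to one block. The next value $x_c^+$ of a block $c$ is either zero or a linear function of the state and inputs of one other block, its *parent*. The parent relation has no cycles. Hence $A$ is nilpotent, Assumption 1 holds, and $P^*=0$.

The greedy minimization then separates over the blocks, and all iterates are block diagonal. Write $P_i(b)$ for the diagonal block associated with $b$, and set

$$H_i(x_b,u_b)=\sum_{c\text{ child of }b}|x_c^+|_{P_i(c)}^2 .$$

In iteration $i+1$, the input $u_b$ minimizes $|u_b|_R^2+H_i(x_b,u_b)$, and (3) becomes

$$|x_b|_{P_{i+1}(b)}^2=|u_b|_R^2+(1-\lambda)H_i(x_b,u_b)+\lambda H_{i+1}(x_b,u_b). \tag{11}$$

In particular, the weights of a block do not depend on its ancestors. We use two kinds of chains of scalar blocks $w_j,\dots,w_0$, where $j\ge1$ is the *length*.

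1) A *timer* has $w_{s-1}^+=\sigma(w_s+u_s)$ and input cost $u_s^2$ for $1\le s\le j$. Its initial weights equal $1$.
2) A *delay line* has $w_{s-1}^+=w_s$ for $1\le s\le j$ and no inputs. Its initial weights equal $\nu>0$.

Both satisfy the Riccati inequality; for the timer, take $u_s=-w_s$. To *feed* a signal into a chain is to set $w_j^+$ equal to that signal.

*Lemma 3 (Chains):* After $i$ iterations with parameter $\lambda\in[0,1]$, denote the weight of $w_j$ by $\tau_i^\lambda(j)$ in a timer and by $\nu\delta_i^\lambda(j)$ in a delay line.

1) For $i>j$, all weights in both chains vanish.
2) For $i\le j$, one has $0\le\tau_i^\lambda(j)\le1$, and $\tau_i^\lambda(j)\to1$ as $\sigma\to\infty$.
3) The number $\delta_i^\lambda(j)$ is independent of $\nu$. For $i\le j$, it is at least $(1-\lambda)^j$, with equality at $i=j$. Moreover, $\delta_i^1(j)=0$ for $i\ge1$.

*Proof:* Let $p_i(s)$ be the weight of $w_s$. It is nonincreasing in $i$ by Lemma 1, and $p_i(0)=0$ for $i\ge1$. For the timer, (11) gives

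$$p_{i+1}(s)=\frac{g^2+(1-\lambda)g+\lambda\sigma^2p_{i+1}(s-1)}{(1+g)^2},\qquad g=\sigma^2p_i(s-1).$$

For the delay line, it gives

$$p_{i+1}(s)=(1-\lambda)p_i(s-1)+\lambda p_{i+1}(s-1).$$

In both cases, induction on $s$ shows that $p_i(s)=0$ for $i>s$. In the timer, $p_{i+1}(s)\ge g^2/(1+g)^2$, so induction on $i$ shows that $p_i(s)\to1$ for $i\le s$. The delay recursion is linear and gives $p_s(s)=\nu(1-\lambda)^s$. For $\lambda=1$, it gives $p_{i+1}(s)=p_{i+1}(0)=0$. ■

Thus, a timer holds a weight for a prescribed number of iterations, whatever λ is. A delay line holds a weight that PI discards at once but λ-PI retains. The next lemma shows that the choice $Q=0$ is only a convenience.

*Lemma 4 (Regular Instances):* Fix $\lambda,\mu,j,k$. If an instance satisfies $\|P_j^\lambda-P^*\|<\|P_k^\mu-P^*\|$, then so does a nonempty open set of regular instances of the same dimensions.

*Proof:* The perturbation argument is given in the Appendix. ■

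### B. Necessity of the Threshold

*Theorem 3 (Reversal of the Order):* Let $0<\lambda<\mu\le1$ with $\mu<\lambda/(1-\lambda)$. There are a regular instance and an index $i$ such that

$$\|P_i^\lambda-P^*\|<\|P_i^\mu-P^*\| .$$

If $\mu=1$, one can take $n=5$, $m=2$, and $i=2$.

*Proof:* Take a scalar block $\xi$ with $\xi^+=0$ and initial weight $1$. Give it an input $u$ of cost $\eta u^2$, where $0<\eta\le1$, and put

$$\kappa=-\frac{1-\lambda}{\eta+1-\lambda}.$$

Feed $\xi+u$ into a timer and $u-\kappa\xi$ into a delay line, both of length $j$. The choice $u=\kappa\xi$ shows that $P_0\in\mathcal S$, since $\eta\kappa^2+(1+\kappa)^2\le1$.

Consider the run with parameter $\omega\in\{\lambda,\mu\}$. Write $\tau=\tau_j^\omega(j)$ and $W=\nu(1-\omega)^j$. By Lemma 3 and (11), the only nonzero entry of $P_{j+1}^\omega$ is the weight of $\xi$, and

$$\|P_{j+1}^\omega\|=\eta f^2+(1-\omega)\big[\tau(1+f)^2+W(f-\kappa)^2\big],\qquad f=\frac{W\kappa-\tau}{\eta+\tau+W}. \tag{12}$$

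Let $j\to\infty$ with $\nu=(1-(\lambda+\mu)/2)^{-j}$, and let $\sigma$ grow fast enough that $\tau\to1$ in both runs. Then $W\to\infty$ for $\omega=\lambda$, and $W\to0$ for $\omega=\mu$. If $\mu=1$, the same limits are obtained with $j=1$ and $\nu,\sigma\to\infty$.

Since $f-\kappa=O(1/W)$ for large $W$, (12) gives

$$\begin{aligned}
\|P_{j+1}^\lambda\|&\to\frac{\eta(1-\lambda)}{\eta+1-\lambda}=\eta-\frac{\eta^2}{1-\lambda}+O(\eta^3)\\
\|P_{j+1}^\mu\|&\to\frac{\eta+(1-\mu)\eta^2}{(1+\eta)^2}=\eta-(1+\mu)\eta^2+O(\eta^3).
\end{aligned}$$

The hypothesis is equivalent to $1+\mu<1/(1-\lambda)$. Hence the first limit is smaller when $\eta$ is small. Lemma 4 provides a regular instance. ■

### C. Necessity of the Square Root

*Theorem 4 (Large Lead):* Let $\lambda\in(0,1)$, let $j\ge20$ be an integer, and let

$$k=\left\lfloor\frac{j}{5\sqrt{1-\lambda}}\right\rfloor .$$

There is a regular instance, with $n=O(j^3(1-\lambda)^{-2})$ states, such that

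$$\|P_j^\lambda-P^*\|<\|P_k^1-P^*\|. \tag{13}$$

In the construction, the optimal input is zero, and delay lines keep λ-PI close to it. PI is offered a new group of $d$ inputs in each iteration. It uses them to rotate its error by a right angle, which removes only a fraction $O(1/d)$ of that error.

*Proof:* Put $h=1/(1-\lambda)$. If $h<25$, then $k<j$, and a single timer of length $j-1$ suffices by Lemmas 3 and 4. Assume that $h\ge25$, and put $d=\lceil\sqrt h\,\rceil$ and $L=kd$.

*Step 1 (Construction):* Take blocks $x^{(t)}\in\mathbb R^{t+1}$ for $0\le t\le L$. For $t<L$, block $t$ has a scalar input $u^{(t)}$ of cost $\eta(u^{(t)})^2$, where $\eta>0$. The dynamics are

$$(x^{(0)})^+=0,\qquad (x^{(t+1)})^+=(x^{(t)},u^{(t)}).$$

These blocks form a register that appends one input at each step. Write

$$x^{(L)}=(\xi,a_k,a_{k-1},\dots,a_1),\qquad a_g\in\mathbb R^d$$

so that the inputs of group $k$ are chosen first and those of group $1$ last.

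Let $\vartheta=\pi/(2d)$ and $v_s=(-\sin s\vartheta,\cos s\vartheta)^{\mathrm T}$. Define linear forms of $x^{(L)}$ by

$$q_0=\xi,\qquad (p_g,q_g)^{\mathrm T}=\sum_{s=1}^d a_{g,s}v_s,\qquad 1\le g\le k .$$

For $\gamma\in(0,1)$, define the quadratic forms

$$T_i=\gamma^i\big[(q_{i-1}+p_i)^2+q_i^2\big]+\frac{d}{1-\gamma}\sum_{g>i}|a_g|^2,\qquad1\le i\le k \tag{14}$$

and $T_{k+1}=0$. We identify quadratic forms with their matrices. The inequalities

$$(q_i+p_{i+1})^2\le\frac{q_i^2}{\gamma}+\frac{p_{i+1}^2}{1-\gamma},\qquad p_{i+1}^2+q_{i+1}^2\le d\,|a_{i+1}|^2$$

show that $\Delta_i=T_i-T_{i+1}\succeq0$ for $i<k$. Also, $\Delta_k=T_k\succeq0$. Only $\Delta_1$ involves $\xi$, and its $(\xi,\xi)$ entry is $\gamma$.

Write each $\Delta_i$ as a sum of at most $L+1$ squares of linear forms, and feed each form into its own timer of length $i$. Feed each of the last $L$ coordinates of $x^{(L)}$ into its own delay line of length $j$. The number of states is $O(L^2+Lk^2+Lj)=O(j^3h^2)$.

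Let $E_t=\operatorname{diag}(0,I_t)$. Set $P_0(L)=T_1+\nu E_L$, and let $P_0(t)$ be its leading principal submatrix of order $t+1$. The Riccati inequality holds with equality on block $L$. On the other register blocks, it follows by taking $u^{(t)}=0$. Thus, $P_0\in\mathcal S$. We will fix $(\gamma,\eta)$ first, then $\sigma$, and then $\nu$.

*Step 2 (Lower bound for PI):* Let $K_i$ be the register gain used in iteration $i$ of PI. By (11), $P_i^1(t)$ is the cost of filling the rest of the register using $K_i$, with terminal cost $P_i^1(L)$. For $1\le i\le k$, Lemma 3 gives

$$P_i^1(L)=\sum_{g=1}^k\tau_i^1(g)\Delta_g\to T_i\qquad\text{as }\sigma\to\infty$$

independently of $\nu$. Also, $K_1=O(1/\nu)$ independently of $\sigma$. Since $\eta>0$, the number $P_k^1(0)$ depends continuously on $K_1$ and these $k$ terminal costs. We therefore analyze the limiting recursion, in which $K_1=0$ and the terminal costs are exactly $T_i$.

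We claim that, for $1\le i\le k$, this recursion has the following properties, with constants $c_g$ specified below.

a) The rows of $K_i$ for groups $g\ge i$ are zero.

b) The rows of $K_i$ for groups $g<i$ do not depend on $a_i,\dots,a_k$.

c) Starting from $x^{(0)}=\xi$, the gain $K_i$ produces $q_{i-1}=c_1\cdots c_{i-1}\xi$.

These hold for $i=1$. Assume that they hold for some $i<k$. By a), b), and (14), the cost of a partly filled register under $K_i$ is

$$\gamma^i\big[(\hat q+p_i)^2+q_i^2\big]+\frac{d}{1-\gamma}\sum_{g>i}|a_g|^2+F. \tag{15}$$

Here, missing entries of groups $g\ge i$ are read as zero. The linear form $\hat q$ and the quadratic form $F$ depend only on $\xi$ and the entries of groups $g<i$ already present. When no such entries are present, $\hat q=c_1\cdots c_{i-1}\xi$ by c).

An entry of a group $g>i$ appears in (15) only through its own square. Its greedy value is therefore zero, and it affects no other greedy input. This proves a) and b) for $i+1$.

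For group $i$, put

$$y_0=(c_1\cdots c_{i-1}\xi,\ 0)^{\mathrm T},\qquad y_s=y_{s-1}+a_{i,s}v_s .$$

By (15), the greedy value of $a_{i,s}$ minimizes $\eta u^2+\gamma^i|y_{s-1}+uv_s|^2$. Hence

$$y_s=\Big(I-\frac{\gamma^i}{\eta+\gamma^i}\,v_sv_s^{\mathrm T}\Big)y_{s-1}. \tag{16}$$

The second coordinate of $y_d$ is $q_i$. This proves c) for $i+1$, where $c_i$ is the $(2,1)$ entry of the map $y_0\mapsto y_d$ defined by (16).

As $\eta\to0$, the matrix in (16) tends to the orthogonal projection onto the line at angle $s\vartheta$. Therefore, $c_i\to\cos^d\vartheta$. The function $-x^{-2}\log\cos x$ is increasing on $(0,\pi/2)$, and $\vartheta\le\pi/4$. Comparison with $x=\pi/4$ gives

$$\cos^{2d}\vartheta\ge16^{-1/d}>e^{-3/d}.$$

Fix $\gamma$ close to $1$ and $\eta$ close to $0$ so that

$$\gamma^k(c_1\cdots c_{k-1})^2>e^{-3k/d}.$$

By a) and c), the left side is the terminal cost incurred by $K_k$ from $\xi=1$. By continuity, we can now fix $\sigma$ so that the actual PI iterate satisfies

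$$P_k^1(0)>e^{-3k/d} \tag{17}$$

for all sufficiently large $\nu$.

*Step 3 (Upper bound for λ-PI):* In this step, the $O(\cdot)$ terms refer to $\nu\to\infty$ with all other parameters fixed. For $1\le i\le j$, (11) gives

$$P_i^\lambda(L)=\sum_{g=1}^k\big[(1-\lambda)\tau_{i-1}^\lambda(g)+\lambda\tau_i^\lambda(g)\big]\Delta_g+\nu\big[(1-\lambda)\delta_{i-1}^\lambda(j)+\lambda\delta_i^\lambda(j)\big]E_L. \tag{18}$$

We claim that, for $0\le i\le j$ and $0\le t\le L$,

$$P_i^\lambda(t)=\nu\rho_{i,t}E_t+O(1) \tag{19}$$

with $\rho_{i,t}>0$ independent of $\nu$. This holds for $i=0$ by construction, and for $t=L$ by (18) and Lemma 3.

Proceed by induction, with $i$ increasing and $t$ decreasing. By (19), the last diagonal entry of $P_i^\lambda(t+1)$ has exact order $\nu$, and its off-diagonal entries are bounded. The greedy gain row $\kappa$ of block $t$ is thus $O(1/\nu)$. With

$$M=(1-\lambda)P_i^\lambda(t+1)+\lambda P_{i+1}^\lambda(t+1)$$

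the update is

$$P_{i+1}^\lambda(t)=\eta\kappa^{\mathrm T}\kappa+\begin{bmatrix}I\\ \kappa\end{bmatrix}^{\mathrm T}M\begin{bmatrix}I\\ \kappa\end{bmatrix}.$$

The diagonal entries of $M$ are $O(\nu)$, and its other entries are $O(1)$. Hence $P_{i+1}^\lambda(t)$ equals the leading principal submatrix of $M$ up to $O(1/\nu)$. This proves (19).

It also shows that the $(\xi,\xi)$ entry $\phi_i(t)$ of $P_i^\lambda(t)$ satisfies

$$\phi_{i+1}(t)=(1-\lambda)\phi_i(t+1)+\lambda\phi_{i+1}(t+1)+O(1/\nu). \tag{20}$$

Initially, $\phi_0(t)=\gamma\le1$. By (18) and Lemma 3, $\phi_i(L)\le1$ for $i\le2$, and $\phi_i(L)=0$ for $i\ge3$. For any $z>1$, the function

$$(i,t)\mapsto z^{2-i}\big(1+(z-1)/h\big)^{L-t}$$

dominates these boundary values and solves (20) without the error term. The coefficients in (20) are nonnegative, so

$$\limsup_{\nu\to\infty}P_j^\lambda(0)\le z^{2-j}e^{(z-1)L/h}. \tag{21}$$

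*Step 4 (Comparison):* Take $z=e^{3/2}<4.5$. Since $\zeta=d/\sqrt h\in[1,1.2]$ and $k\le j\sqrt h/5$,

$$\frac{3.5\,kd}{h}+\frac{3k}{d}\le\frac j5\Big(3.5\,\zeta+\frac3\zeta\Big)\le1.34\,j .$$

The right side of (21) is therefore at most $e^{3-0.16j}e^{-3k/d}$, which is less than $e^{-3k/d}$ for $j\ge20$. By (17), $P_j^\lambda(0)<P_k^1(0)$ for large $\nu$. Fix such a $\nu$.

Finally, change coordinates by $x=J\tilde x$, where $J=\operatorname{diag}(1,\epsilon I)$ and the first coordinate is $x^{(0)}$. Every iterate $P$ becomes $JPJ$, and $\|JPJ\|\to P(0)$ as $\epsilon\to0$. Since $P^*=0$, (13) holds for small $\epsilon>0$. Lemma 4 provides a regular instance. ■

*Corollary 1 (Maximal Speedup):* For $0\le\lambda\le1/2$, one has $\Sigma(\lambda)=1$. For $1/2<\lambda<1$,

$$\max\left\{\frac32,\ \frac{1}{5\sqrt{1-\lambda}}\right\}\le\Sigma(\lambda)\le\left\lceil\frac{\pi}{\sqrt{1-\lambda}}\right\rceil .$$

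*Proof:* The upper bounds follow from Theorems 1 and 2 with $\mu=1$, because all iterates are at least $P^*$. When $A=0$, every run reaches $P^*$ in one step, so $\Sigma(\lambda)\ge1$.

For the other lower bounds, choose $\varepsilon$ strictly between the two errors in Theorem 3 or Theorem 4. The errors are nonincreasing in the iteration index. The first choice therefore gives $N_\lambda\le2$ and $N_1\ge3$. The second gives $N_\lambda\le j$ and $N_1\ge k+1$. ■

*Remark 2:* Theorems 1 and 2 do not follow from monotonicity alone. Fix $\lambda\in(0,1)$, and consider a shortest path problem with a chain of nodes $0,\dots,L$, each of initial value $1$. Choose $1>q_1>\dots>q_L>1/2$.

1) Node $s\ge1$ either moves to $s-1$ for free, or pays $q_s$ and enters a free uncontrolled path to termination. This path has $L+1$ nodes of initial value $2(1-\lambda)^{-L}$.
2) Node $0$ either terminates at cost $1$, or moves for free to a node of initial value $2$ that terminates for free.

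The optimal values are zero, and the initial values satisfy the Bellman inequality. In its second iteration, PI leaves the chain at every node $s\ge1$. It then returns at one node per iteration, so its value at $L$ exceeds $1/2$ for $L+1$ iterations.

In contrast, λ-PI stays on the chain during its first $L$ iterations, and its value at $L$ is bounded by the right side of (21). Taking $z$ close to $1$, this value falls below $1/2$ within $(1-\lambda+o(1))L$ iterations. With the error measured at node $L$, the speedup is thus at least $1/(1-\lambda)-o(1)$ as $L\to\infty$. □

## V. Numerical Study

Consider

$$A=\begin{bmatrix}0&0&0&0&0\\1&0&0&0&0\\0&10&0&0&0\\0.25&0&0&0&0\\0&0&0&1&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\1&0\\0&10\\1&0\\0&0\end{bmatrix}$$

with $Q=0$, $R=I$, and $P_0=\operatorname{diag}(1,1,1,1000,1000)\in\mathcal S$. This system has the structure used in Theorem 3, with $j=1$, $\eta=1$, and $\kappa=-1/4$. Its error after two iterations is given in closed form by (12), with $\omega=\lambda$ and

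$$\tau=\frac{10000+100(1-\lambda)}{10201},\qquad W=1000(1-\lambda).$$

Table I evaluates this formula for VI, PI, and the three values of λ used in the simulations of [6].

**TABLE I.** Error After Two Iterations

| $\lambda$ | 0 (VI) | 0.5 | 0.7 | 0.9 | 1 (PI) |
|---|---|---|---|---|---|
| $\lVert P_2^\lambda-P^*\rVert$ | 0.619 | 0.340 | 0.229 | 0.120 | 0.245 |

PI is ahead of $\lambda=0.5$, as Theorem 1 requires. Both $\lambda=0.7$ and $\lambda=0.9$ are ahead of PI.

## VI. Conclusion

We compared complete runs of λ-PI for the LQR problem from a common matrix satisfying the Riccati inequality. For $\lambda<\mu$, the one-step ordering extends to all runs exactly when $\mu\ge\lambda/(1-\lambda)$. The maximal speedup over PI equals one up to $\lambda=1/2$, jumps immediately beyond that value, and grows like $(1-\lambda)^{-1/2}$.

These are worst-case statements over instances and tolerances, and they are consistent with the local quadratic convergence of PI on each fixed instance. The examples with a large lead use many states and widely separated scales. We have not determined the maximal speedup at a fixed dimension or the best constant in the square-root law.

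## Appendix

*Proof of Lemma 1:* Let $K=K(P)$. Suppose that $A_Kx=\zeta x$ for a complex vector $x$ and $|\zeta|\ge1$. The inequality $\mathcal B_K(P)\preceq P$ forces $Qx=0$ and $Kx=0$. Then $Ax=\zeta x$, and detectability gives $x=0$. Thus, $K$ is stabilizing.

The matrix $\mathcal T_1(P)$ is the cost of $K$, so it is at least $P^*$. The rest of (6) follows from (5). For $M=\mathcal T_\lambda(P)\preceq P$, (3) gives $M\succeq\mathcal B_K(M)\succeq\mathcal R(M)$. Hence $M\in\mathcal S$.

By (2), $\mathcal R(P)\preceq\mathcal B_K(P)$ for every $K$, with equality at the greedy gain. It follows that $\mathcal R$ is monotone, and (6) gives $P^*\preceq P_i^\lambda\preceq\mathcal R^i(P_0)$ by induction. The last sequence decreases to a positive semidefinite solution of the ARE, which must be $P^*$. ■

*Proof of Lemma 4:* Each iterate is obtained from the data by finitely many gain computations and Lyapunov equations. By Lemma 1, all these equations have stable coefficient matrices at the given instance. The iterates are therefore continuous in the data near that instance.

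The derivative of $P-\mathcal R(P)$ at $P^*$ is an invertible Lyapunov operator. By the implicit function theorem, the stabilizing solution $P^*$ is also continuous in the data. The strict inequality thus holds for all nearby instances.

Let $K=K(P_0)$, and let $Y\succ0$ solve $Y=I+A_K^{\mathrm T}YA_K$. Replace $Q$ by $Q+\epsilon I$ and $P_0$ by $P_0'=P_0+2\epsilon Y$. For the new data,

$$\mathcal R(P_0')\preceq\mathcal B_K(P_0')\preceq P_0'-\epsilon I .$$

For small $\epsilon>0$, the error inequality, the strict Riccati inequality, and positive definiteness of the state cost and initial matrix all hold on a neighborhood of these data. Controllable pairs form an open dense set, so this neighborhood contains a nonempty open set of regular instances. ■
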